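# Beyond the Worst-Case Policy Value: Exact Sample Complexity Exponents for Offline Reinforcement Learning with Unknown Data Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case offline reinforcement learning (Miyaguchi, 2024) gives a policy zero reward once it leaves the data support. It attains sample complexity $O(\epsilon^{-2})$ under single-policy realizability and bounded truncated concentrability. We ask whether this guarantee extends to less conservative metrics, in which leaving the support earns a default reward $\lambda\in[0,1]$. We keep the corresponding realizability assumptions, bound the truncated concentrability of all policies, and assume that every nonzero behavior probability is at least $\kappa\le1/2$. Under these assumptions, we determine the optimal exponent of $1/\epsilon$ in bounds that do not depend on the number of states. For arbitrary data distributions, no $\lambda>0$ admits such a bound. For independent transitions drawn from the behavior policy's discounted visitation distribution, the exponent is $2$ at both $\lambda=0$ and $\lambda=1$, but exactly $\max\{2,\,1+\ln\kappa/\ln\gamma\}$ for every $\lambda$ in between, where $\gamma$ is the discount factor. For such data, revealing the support restores the exponent $2$ for every $\lambda$.

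## 1 Introduction

Offline reinforcement learning (RL) chooses a policy from a fixed dataset, which says nothing about state-action pairs outside its support. The value of a policy that can reach such pairs is identified only up to an interval. Miyaguchi (2024) proposed maximizing the lower end of this interval. That work proves an $O(\epsilon^{-2})$ bound when the value and weight functions of one optimal policy are realizable. The learner need not know the support.

However, the lower end is the most conservative of many possible metrics. The classical alternative of Hurwicz (1951) puts weight $1-\lambda$ on the lower end and $\lambda$ on the upper end. Equivalently, a policy earns the default reward $\lambda$ forever after leaving the support. This metric also arises, after rescaling, whenever rewards take both signs and unseen actions are assigned the value zero. It is again the value of a truncated environment, and each assumption of the worst-case theory has a direct counterpart. One might therefore expect the guarantee to carry over.

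We show that it does not, and we determine how much is lost. There are two main results, both under the assumptions of Table 1.

i) For arbitrary data distributions, every $\lambda>0$ incurs an error of order $\gamma^2\lambda$ at every sample size, once the state space is large enough (Theorem 5.1). A similar obstruction applies to nonlinear functions of the interval (Corollary 5.1).

ii) For *logged* data, drawn independently from the behavior policy's visitation distribution, every $\lambda$ is learnable. Both ends of the interval can be optimized at the rate $\epsilon^{-2}$. Every proper mixture of them has the exponent $\max\{2,1+\ln\kappa/\ln\gamma\}$ (Theorems 5.2, 6.1 and 6.2). For $\kappa=1/2$ and $\gamma=0.99$, this is about $70$.

**Table 1: Optimal exponent of $1/\epsilon$.** All entries assume single-policy realizability with bounded weights, bounded truncated concentrability of all policies, and nonzero behavior probabilities of at least $\kappa\le1/2$ (Definition 4.1). The upper bounds for $\lambda=0$ are due to Miyaguchi (2024).

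| Data | $\lambda=0$ | $0<\lambda<1$ | $\lambda=1$ |
|---|---|---|---|
| Arbitrary | $2$ | $\infty$ | $\infty$ |
| Logged | $2$ | $\max\{2,\ 1+\ln\kappa/\ln\gamma\}$ | $2$ |
| Logged, support given | $2$ | $2$ | $2$ |

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 formulates the problem and states the characterization. Sections 5 and 6 give the lower and upper bounds, and Section 7 lists limitations. Complete proofs are in the appendices.

## 2 Related Work

Truncating an MDP where data are missing is a standard form of pessimism (Liu et al., 2020; Kidambi et al., 2020; Yin and Wang, 2021). Miyaguchi (2024) truncates at the true, unknown support and makes the resulting value the objective. Criteria that depend on the worst and best outcomes go back to Hurwicz (1951) and Arrow and Hurwicz (1972). We are not aware of earlier results on their learnability under value and weight realizability.

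The closest lower bounds are those of Foster et al. (2022) and Jia et al. (2024). They show that value realizability and concentrability do not suffice for sample-efficient offline learning or evaluation, even with data generated by a policy. Liu et al. (2026) give a lower bound under Bellman completeness and single-policy coverage. We borrow hidden subsets of states from this line of work. In particular, Theorem 5.1 adapts the unreachable-state construction of Foster et al., and the valves of Section 5.3 are versions of their planted subsets.

The constructions of Foster et al. and Jia et al. do not supply the learner with a weight function. When the optimal weight is supplied and all policies are covered, the theorem of Miyaguchi (2024) rules out such lower bounds. Our instances supply the weight and obtain their hardness from the unknown support.

Algorithmically, we compare hypotheses in pairs, following Xie and Jiang (2021). Penalized tournaments with differences of candidates as test functions appear in van der Laan et al. (2026), and $L^p$ error propagation appears in Munos (2007). We add tests of what a hypothesis implies about the support.

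## 3 Preliminaries

**MDP and data.** We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, transition kernel $T$, rewards in $[0,1]$, known initial distribution $p_0$ and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. Values are normalized, so $J(\pi)=(1-\gamma)\mathbb E^\pi\sum_t\gamma^tr_t$.

The dataset consists of $n$ independent records $(s,a,r,s')$ with $s\sim\mu$ and $a\sim\beta(\cdot|s)$. We write $\mathbb E$ and $\mathbb E_n$ for population and empirical means over records. Let $\mu'$ be the law of $s'$, and let $\mathcal Z=\operatorname{supp}(\mu\beta)$. Pairs in $\mathcal Z$ are called *supported*.

**Truncated visitation.** For a policy $\pi$ and a measure $\nu$ on $\mathcal S$, let $\tilde d^\pi_\nu$ be the unique solution of
$$d(s')=(1-\gamma)\nu(s')+\gamma\sum_{(s,a)\in\mathcal Z}d(s)\pi(a|s)T(s'|s,a).\tag{1}$$
We abbreviate $\tilde d^\pi=\tilde d^\pi_{p_0}$.

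**Logged data.** The data are *logged* if $\mu$ is the discounted visitation distribution of $\beta$, that is,
$$\mu=(1-\gamma)p_0+\gamma\mu'.\tag{2}$$
In this case $\gamma\mu'\le\mu$, and every $\tilde d^\pi$ vanishes outside $\operatorname{supp}\mu$. Actions can still be unsupported.

## 4 Offline Reinforcement Learning with a Default Reward

Let $\mathcal M_\lambda$ be the MDP in which each unsupported pair pays $\lambda$ and leads to a new absorbing state with reward $\lambda$. Denote its policy value by $J_\lambda$ and the maximum by $J^*_\lambda$.

By Theorem 4.1 of Miyaguchi (2024), $J_0(\pi)$ is the smallest value of $\pi$ among environments with the same data distribution, where an extra absorbing state is allowed. Replacing $r$ by $1-r$ shows that $J_1(\pi)$ is the largest. By linearity, $J_\lambda=(1-\lambda)J_0+\lambda J_1$.

**Problem 4.1.** *Given the dataset, $\lambda$ and $\epsilon>0$, find a policy $\hat\pi$ with $J^*_\lambda-J_\lambda(\hat\pi)\le\epsilon$.*

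The optimal values of $\mathcal M_\lambda$ are the unique solution of
$$q^*(s,a)=\begin{cases}\mathbb E[(1-\gamma)r+\gamma v^*(s')\mid s,a],&(s,a)\in\mathcal Z,\\ \lambda,&(s,a)\notin\mathcal Z,\end{cases}\qquad v^*(s)=\max_aq^*(s,a).\tag{3}$$
The performance difference identity reads
$$J^*_\lambda-J_\lambda(\pi)=H\sum_{s,a}\tilde d^\pi(s)\pi(a|s)\{v^*(s)-q^*(s,a)\}.\tag{4}$$
As in Miyaguchi (2024, Section 5.3), the weights of an optimal policy $\pi$ are defined by
$$\breve p=\mu+v^*(\mu+\gamma\mu'),\qquad \breve w=\tilde d^\pi_{\breve p}/\mu\ \text{ on }\operatorname{supp}\mu,\qquad \breve f=\breve w\,\pi/\beta\ \text{ on }\mathcal Z.$$

A *hypothesis* is a tuple $h=(q,\pi,w,f)$ with $0\le q\le1$. We write $v=\max_aq(\cdot,a)$. The hypothesis is *correct* if $q=q^*$, the policy $\pi$ is greedy for $q^*$, and $w,f$ agree with $\breve w,\breve f$ on their domains. For $\lambda=0$ we also require, as that work does, that $\pi$ take supported actions on $\operatorname{supp}\mu$.

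**Definition 4.1 (Regular instance).** *Let $\kappa\in(0,1/2]$ and $C,B\ge1$. An instance is regular with parameters $(\kappa,C,B,N)$ if the following hold.*

1. *The learner is given a list of at most $N$ hypotheses with $0\le w,f\le B$, one of which, $h^*$, is correct.*
2. *$\tilde d^\pi\le C\mu$ on $\operatorname{supp}\mu$ for every policy $\pi$.*
3. *$\beta(a|s)\ge\kappa$ on $\mathcal Z$.*

For $\lambda=0$, Corollary 6.3 of Miyaguchi (2024) solves Problem 4.1 on regular instances, with probability $1-\delta$, from $O(B^2C^2H^4\epsilon^{-2}\ln(2N/\delta))$ records. It needs condition 2 only for listed policies and does not need condition 3. Our lower bounds therefore hold under stronger assumptions.

**Definition 4.2 (Exponent).** *Fix $\gamma,\kappa,\lambda$ and a row of Table 1. A number $p>0$ is attainable if, for all $C,B,N$, there are a learner and a constant $K$ such that the expected suboptimality is at most $Kn^{-1/p}$ for all $n$ and all regular instances. The exponent is the infimum of the attainable $p$, or $\infty$ if there is none.*

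Learners may be randomized, computationally unbounded, and free to output unlisted policies. Put
$$p_\kappa=1+\frac{\ln\kappa}{\ln\gamma}.$$

**Theorem 4.1.** *For all $\gamma\in(0,1)$, $\kappa\in(0,1/2]$ and $\lambda\in[0,1]$, the exponents over regular instances are those of Table 1.*

*Proof.* Consider one state and two uniformly logged actions with Bernoulli means $1/2\pm c/\sqrt n$, in either order. These instances are logged, fully supported and regular with $(C,B,N)=(1,6,2)$. The standard two-point bound shows that every exponent is at least $2$.

The entries $\infty$ follow from Corollary 5.1 with $k=2$. If $p_\kappa>2$, then $\gamma>\kappa$, and Theorem 5.2 with $\sigma\to0$ gives the lower bound $p_\kappa$. The upper bounds follow by integrating the tail bounds in the result just cited and in Theorems 6.1 and 6.2, whose learners do not depend on $\delta$. □

The number $p_\kappa$ has a simple meaning. Rewards matter at accuracy $\epsilon$ up to the depth $L$ with $\gamma^L=\epsilon$. One action sequence of that length can receive data mass as small as $(\gamma\kappa)^L=\epsilon^{p_\kappa}$. Realizable weights and concentrability remove this cost at $\lambda\in\{0,1\}$. In between, they do not improve the exponent.

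## 5 Lower Bounds

### 5.1 Arbitrary Data

**Theorem 5.1.** *Let $l\in[0,1)$, let $k\ge2$ be an integer, and put $u=l+(1-l)\gamma^2(1-1/k)$. For every $n$, every $\zeta>0$ and every learner, there is an instance with the following properties.*

- *It is regular for every $\lambda$, with parameters $(1/k,\,8k^2,\,24k^2,\,k)$.*
- *$J_0\equiv l$, and the range of $J_1$ is $[l,u]$.*
- *The expectation of $J_1(\hat\pi)$ is at most $l+(u-l)/k+\zeta$.*

*This holds even if the learner receives the lists for all $\lambda$.*

*Proof (sketch).* One of $k$ actions leads to an unsupported state. The others appear to do the same, but their apparent destinations are unreachable and have a tiny positive data mass. See Appendix A.2 for the full proof. □

### 5.2 Consequences for Other Metrics

**Corollary 5.1.** *For every $n$ and every learner, the supremum of the expected suboptimality over the instances of Theorem 5.1 satisfies the following bounds.*

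1. *For the metric $J_\lambda$, it is at least $\lambda\gamma^2(1-1/k)^2$.*
2. *Let $\psi$ be any function with $x\le\psi(x,y)\le y$, and let $l\le u'\le u$. For the metric $\psi(J_0(\pi),J_1(\pi))$, it is at least $\psi(l,u')-l-1/k$.*

*Proof.* For the first claim take $l=0$, so that $J_\lambda=\lambda J_1$. For the second, some policy scores $\psi(l,u')$, while $\hat\pi$ scores at most $J_1(\hat\pi)$. In both cases let $\zeta\to0$. □

Conversely, an $\epsilon$-optimal policy for $J_0$ has $\psi$-suboptimality at most $\epsilon+\sup_{x\le y}\{\psi(x,y)-x\}$. For continuous $\psi$, the lower bound approaches this supremum as $\gamma\to1$ and $k\to\infty$. In that limit, the best possible error floor is attained by ignoring $\psi$ and solving the worst-case problem.

### 5.3 Logged Data

Theorem 5.1 uses data at unreachable states, which logged data exclude. The next theorem, our main result, shows what hardness remains.

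**Theorem 5.2.** *Let $0<\lambda<1$, $0<\kappa\le\min\{\gamma,1/2\}$ and $0<\sigma<1$. Put $p=1+(1-\sigma)\ln\kappa/\ln\gamma$. There is $K\le(H/\kappa)^{c_\sigma}$, with $c_\sigma$ depending only on $\sigma$, such that the following holds. For every $n$ and every learner, some logged instance with two actions is regular with parameters $(\kappa,K,K,2)$ and has expected suboptimality at least*
$$\frac{\min\{\lambda,1-\lambda\}}{K}\,n^{-1/p}.$$
*This holds even if the learner is given the state distribution $\mu$.*

For example, fix $\lambda\in(0,1)$ and take $\kappa=\sigma=1/2$. Then $C$ and $B$ are polynomial in $H$, yet an inverse polynomial accuracy requires $2^{\Omega(H)}$ records.

*Proof (sketch).* We build two worlds on one tree. A node $c$ has value $\lambda$ in world 1 and $\lambda-x_c$ in world 2. On most edges, $x_c$ grows by the factor $1/\gamma$ and the data mass is multiplied by about $\gamma\kappa$. Only the leaves distinguish the worlds. Three kinds of nodes keep the instance regular.

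- At a *gate*, the behavior policy is randomized in world 2. In world 1 it is a hidden deterministic rule, so the optimal policy leaves the support as fast as the data decay. Its weights stay bounded.
- A *corridor* makes the data decay along the other branch of each gate.
- A *$j$-valve* invisibly stops incoming trajectories in world $j$. Valves bound the concentrability of all policies.

The optimal policy of world $j$ never enters a $j$-valve, so its weights reveal nothing hidden. World 2 needs rewards below $\lambda$, and 2-valves need rewards above $\lambda$. This is where $0<\lambda<1$ is used. See Appendix A.3 for the full proof. □

## 6 Matching Upper Bounds

Throughout this section, instances are regular and logged.

### 6.1 Pairwise Tests

A *test* $\ell_j(h,h')$ is a function of one record, indexed by two hypotheses. Our learners choose
$$\hat h\in\operatorname*{argmin}_h\ \max_{h',j}\ \mathbb E_n\ell_j(h,h')\tag{5}$$
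and return a policy $\hat\pi$ that is greedy for $\hat q$.

Let $\mathrm{td}_q=(1-\gamma)r+\gamma v(s')-q(s,a)$. For a pair $(h,h')$, put $D=q-q'$ and $\bar D(s)=\max_a|D(s,a)|$, and fix a maximizing action $a_s$. For $p\ge1$, define
$$\ell_1=-\operatorname{sgn}(D(s,a))\,|D(s,a)|^{p-1}\,\mathrm{td}_q,\qquad \ell_2=\bar D(s)^p\,\mathbf 1\{q'(s,a_s)=\lambda\}\,\bigl(\kappa-\mathbf 1\{a=a_s\}\bigr).$$
The second test uses the fact that a hypothesis with $q(s,a)\ne\lambda$ asserts that $(s,a)$ is supported.

**Lemma 6.1.** *For every $h'$, we have $\mathbb E\ell_1(h^*,h')=0$ and $\mathbb E\ell_2(h^*,h')\le0$. For every pair $(h,h^*)$,*
$$\kappa\,\mathbb E_\mu\bar D^p\le\gamma^{p-1}\mathbb E_\mu|v-v^*|^p+p\,\mathbb E\ell_1+\mathbb E\ell_2.\tag{6}$$
*Moreover, any policy greedy for $q$ has suboptimality at most $2H(C\,\mathbb E_\mu\bar D^p)^{1/p}$.*

The proof is in Appendix B.1.

### 6.2 Sample Complexity Analysis

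Write $\Delta=\ln(2N/\delta)/n$.

**Theorem 6.1.** *Let $\lambda\in[0,1]$, $p\ge2$ and $p>p_\kappa$. There is a learner such that, on every regular logged instance, with probability at least $1-\delta$,*
$$J^*_\lambda-J_\lambda(\hat\pi)\le K\,(C\Delta)^{1/p},$$
*where $K$ depends only on $\gamma,\kappa,p$.*

*Proof (sketch).* The condition $p>p_\kappa$ says that $\gamma^{p-1}<\kappa$, so (6) is a contraction. See Appendix B.2 for the full proof. □

**Theorem 6.2.** *Suppose that $\lambda\in\{0,1\}$, or that the learner is given $\mathcal Z$. There is a learner such that, on every regular logged instance, with probability at least $1-\delta$,*
$$J^*_\lambda-J_\lambda(\hat\pi)\le K\sqrt\Delta,$$
*where $K$ is polynomial in $B,C,H,1/\kappa$.*

*Proof (sketch).* The weights of $h$ control $(v-v')_+$ except at states where its policy may leave the support. If $\lambda=0$ or $\mathcal Z$ is known, then $(v-v')_+$ vanishes at those states. If $\lambda=1$, the hypothesis claims the maximal value there, and a single record can refute that claim. See Appendix B.3 for the full proof. □

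## 7 Conclusion

Under single-policy realizability and truncated concentrability, the worst-case value is the only member of the family $J_\lambda$ that is learnable from arbitrary data at a rate independent of the number of states. With logged data and behavior probabilities bounded below on the support, the best-case value is also learnable at the rate $\epsilon^{-2}$. All intermediate metrics have the exponent $\max\{2,p_\kappa\}$.

The results have several limitations. They concern independent transitions, and whole trajectories may be more informative. The exponent is an infimum, and we do not determine whether $p_\kappa$ itself is attainable when $p_\kappa\ge2$. The constants $C,B$ in Theorem 5.2 grow as $p$ approaches $p_\kappa$. Its instances use supported actions of value exactly $\lambda$, which keeps $q^*$ from revealing the support. Finally, our learners enumerate pairs of hypotheses.

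## A Proofs of Section 5

### A.1 Hidden Subsets

Both constructions use single states and *blocks* of $M$ states. A block may contain a hidden subset whose proportion is a fixed rational number in $(0,1)$. The *parts* are the single states, the hidden subsets, their complements within blocks, and the unsplit blocks. Moving to a set always means moving to a uniformly random element of it.

In both constructions, a record can be generated in two stages. First draw the part of $s$, the action, the reward and the part of $s'$, from a law that depends on neither $M$ nor the hidden subsets. Then draw $s$ and $s'$ independently and uniformly from their parts. The *blurred law* draws them from the enclosing blocks instead.

**Lemma A.1.** *Choose the hidden subsets independently and uniformly. For fixed $n$, the total variation distance between the dataset and $n$ independent blurred records tends to zero as $M\to\infty$.*

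*Proof.* Condition on all first-stage draws. Under either law, some block state is drawn twice with probability $O(n^2/M)$. Given no repetition, both laws are invariant under permutations within blocks. Hence both are uniform on the tuples of distinct states in the prescribed blocks. □

A lower bound on the risk averaged over hidden subsets implies the same bound for some fixed choice of them.

### A.2 Proof of Theorem 5.1

**Construction.** The actions are $1,\dots,k$, and $\beta$ is uniform. The states are a root $s_0$, absorbing states $o_0,o_1$, blocks $I_1,\dots,I_k$, and single states $e_1,\dots,e_k$. The reward is $1$ at $o_1$ and $0$ elsewhere. Set $p_0(o_1)=l$ and $p_0(s_0)=1-l$.

World $\omega\in\{1,\dots,k\}$ has the following transitions.

- Root action $\omega$ leads to $I_\omega$. From there, action $1$ leads to $e_\omega$ with probability $1-1/k$.
- For $i\ne\omega$, root action $i$ leads to a hidden subset of $I_i$ of proportion $1/k$. From its complement in $I_i$, action $1$ leads to $e_i$.
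- All remaining transitions from nonabsorbing states lead to $o_0$.

Let $0<\tau\le1/2$. The distribution $\mu$ gives mass $(1-\tau)/4$ to each of $s_0$, $o_0$, $o_1$ and $\bigcup_iI_i$, uniformly on the last set. It spreads the remaining mass $\tau$ evenly over $\{e_i:i\ne\omega\}$. Thus $e_\omega$ is the only unsupported state. We have $J_0\equiv l$ and
$$J_1(\pi)=l+(u-l)\,\pi(\omega|s_0)\,\frac1M\sum_{s\in I_\omega}\pi(1|s).\tag{7}$$

**Regularity.** No policy reaches $e_i$ for $i\ne\omega$. A block state has $\tilde d^\pi\le k/M$ and $\mu\ge1/(8kM)$. Each of $s_0,o_0,o_1$ has $\mu\ge1/8$. Hence $C=8k^2$ is valid.

By (3), $q^*$ equals $1$ at $o_1$, $\lambda$ at $e_\omega$, $\gamma\lambda(1-1/k)$ on $I_\omega\times\{1\}$, and $\gamma^2\lambda(1-1/k)$ at $(s_0,\omega)$. It vanishes elsewhere. The policy that takes $\omega$ at the root, $1$ on $I_\omega$ and $2$ elsewhere is greedy for every $\lambda$.

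For $i\ne\omega$, this policy never enters $I_i\cup\{e_i\}$, and $v^*=0$ there. So $\breve w=1-\gamma$ on those states. On $I_\omega$, the measure $\tilde d^\pi_{\breve p}$ is uniform. Its total mass over all states is at most $3$, so $\breve w\le24k$ and $\breve f\le24k^2$. None of these functions depends on the hidden subsets. One hypothesis per world therefore suffices.

**Indistinguishability.** Except for records starting at some $e_i$, which have probability $\tau$, all worlds have the same blurred law. Take $\tau$ small and then $M$ large. By Lemma A.1, the averaged data law of every world is within $\zeta$ of one common law. Under that law, some $\omega$ has expected $\hat\pi(\omega|s_0)$ at most $1/k$. Equation (7) completes the proof. □

### A.3 Proof of Theorem 5.2

Call a quantity *moderate* if it is at most $(H/\kappa)^{c}$ for some $c$ depending only on $\sigma$. The numbers $1/\gamma\le1/\kappa$ and $p\le1+H\ln(1/\kappa)$ are moderate.

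Choose a rational $\alpha$ with $\kappa\le\alpha\le\min\{1/2,\kappa^{1-\sigma/2}\}$, and put
$$\theta=1/\lceil p\rceil\le1/2,\qquad \rho=\kappa^{\sigma/2},\qquad G=e\lceil p\rceil/\kappa.$$
Let $m$ be the least positive integer with
$$(m+1)G^3\rho^m\le1/2.\tag{8}$$
Since $\rho\le2^{-\sigma/2}$, the quantity $\sup_i(i+1)\rho^{i/2}$ is at most a constant $b_\sigma$. Thus $\kappa^{-m}\le\kappa^{-1}(2b_\sigma G^3)^{4/\sigma}$, and both $\kappa^{-m}$ and $m$ are moderate. Finally, set
$$\bar\lambda=\min\{\lambda,1-\lambda\},\qquad K_1=2G^3(m+2)^2,\qquad \bar x=\tfrac12\gamma(1-\gamma)\bar\lambda,\qquad x_0=\bar x\,(4K_1n)^{-1/p}.$$

**Step 1: the tree.** The actions are $\mathsf a$ and $\mathsf b$. A *unit* consists of the following nodes.

- There are $m$ gates linked in a row by $\mathsf a$-edges. The $\mathsf a$-child of the last gate is a 2-valve.
- The $\mathsf b$-child of each gate is a separate 1-valve.
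- The only child of each 1-valve is the first of $m$ corridor nodes linked by $\mathsf a$-edges. The $\mathsf a$-child of the last corridor node is a separate 2-valve.

The only child of every 2-valve is the first gate of a new unit. Starting from one unit, this defines an infinite tree.

Attach numbers $(x_c,y_c)$ to its nodes. The very first gate has $(x_0,\gamma\alpha)$. Along an edge, the numbers are multiplied as follows.

| Edge | Factor for $x$ | Factor for $y$ |
|---|---|---|
| $\mathsf a$-edge | $1/\gamma$ | $\gamma\alpha$ |
| $\mathsf b$-edge of a gate | $1/\gamma$ | $\gamma(1-\alpha)$ |
| Edge leaving a valve | $1/(\gamma(1-\theta))$ | $\gamma(1-\theta)/\theta$ |

Let $\Phi_c=y_c(x_c/x_0)^p$. Since $\gamma^{1-p}=\kappa^{\sigma-1}$, an $\mathsf a$-edge multiplies $\Phi$ by at most $\rho$. Since also $(1-\theta)^{1-p}\le e$, every other edge multiplies it by at most $G$.

A unit has $m+1$ successor units. The path from its first gate to the first gate of a successor has at least $m$ $\mathsf a$-edges and at most three other edges. By (8), the sum of $\Phi$ over first gates at least halves with each generation. A unit has at most $(m+2)^2$ nodes, so
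$$\sum_cy_c\le\sum_c\Phi_c\le K_1.\tag{9}$$

On every branch, turn the first node with $x_c\ge\bar x$ into a *leaf* and delete its descendants. The remaining tree is finite. All its nodes satisfy $x_c\le2\bar x/\gamma=(1-\gamma)\bar\lambda$.

**Step 2: the two worlds.** Put $V_1(c)=\lambda$ and $V_2(c)=\lambda-x_c$. A *sink of value $z$* is a new absorbing state with reward $z$. Rewards are deterministic. Unless stated otherwise, the reward is $\lambda$ and $\beta(\mathsf a|s)=\alpha$.

- **Root $s_0$.** Action $\mathsf a$ leads to the first gate. Action $\mathsf b$ leads to a sink of value $\lambda-x_0/2$.
- **Gate.** This is a block, and each action leads to the corresponding child. In world 1 only, $\beta$ takes $\mathsf a$ with probability one on a hidden subset of proportion $\alpha$, and takes $\mathsf b$ with probability one on its complement.
- **Corridor node with child $c'$.** This is a single state. Action $\mathsf a$ leads to $c'$. Action $\mathsf b$ leads to a sink of value $V_2(c')$.
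- **Leaf $c$.** This is an absorbing state with reward $V_j(c)$ in world $j$.
- **$j$-valve with child $c'$.** This is a block on which the two actions have the same effect. Its reward is $\lambda$ if $j=1$, and $\lambda+H\gamma\theta x_{c'}$ if $j=2$. It has its own sink, of value $V_j(c')$. It also has a single *feeder* state, at which $\mathsf a$ enters the valve and $\mathsf b$ leads to another sink, of value $\lambda$.
  - In world $j$, the parent enters a hidden subset of proportion $\theta$, whose states move to the valve's sink. The feeder enters the complement, whose states move to $c'$.
  - In the other world, the parent and the feeder enter the whole block. Each state moves to the valve's sink with probability $\theta$, and to $c'$ otherwise.

The bound on $x_c$ keeps all rewards in $[0,1]$. All nonzero behavior probabilities are at least $\kappa$.

Let $p_0(s_0)=1/Z$, and give the feeder of valve $c$ the initial probability $y_c(1-\theta)/(\theta\gamma\alpha Z)$. Here $Z\ge1$ is the normalizing constant, which is moderate by (9).

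Define $\mu$ by (2), and put $\mu_0=(1-\gamma)/Z$. By induction down the tree, node $c$ receives the discounted inflow $\mu_0y_c$ from its parent. A valve receives a further $\mu_0y_c(1-\theta)/\theta$ from its feeder. Consequently, $\mu$ is positive, uniform on each block, and the same in both worlds. A leaf has mass $y_c/Z$, so (9) gives
$$\mu(\text{leaves})\le K_1(x_0/\bar x)^p=\frac1{4n}.\tag{10}$$

**Step 3: values.** We verify through (3) that $v^*=V_j(c)$ on node $c$ in world $j$. This is immediate at leaves.

At a gate in world 2, both actions have value $\lambda-x_c$. In world 1, the supported action has value $\lambda$, and so does the unsupported one.

At a corridor node, $\mathsf b$ has value $\lambda-x_c$, and $\mathsf a$ has value $V_j(c)$.

At a valve, recall that $x_c=\gamma(1-\theta)x_{c'}$. Every state of a 1-valve has value $\lambda$ in world 1, and $\lambda-\gamma(1-\theta)x_{c'}$ in world 2. Every state of a 2-valve has value $\lambda+\gamma\theta x_{c'}-\gamma\theta x_{c'}$ in world 1, and $\lambda+\gamma\theta x_{c'}-\gamma x_{c'}$ in world 2. In each case this equals $V_j(c)$.

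At a feeder, $\mathsf b$ is optimal in both worlds. At the root, $\mathsf a$ is optimal in world 1 and $\mathsf b$ is optimal in world 2, each with action gap $\gamma x_0/2$.

Thus $q^*$ does not depend on the hidden subsets. Let $\pi_1$ take $\mathsf b$ at feeders and $\mathsf a$ elsewhere, and let $\pi_2$ always take $\mathsf b$. Then $\pi_j$ is greedy in world $j$.

**Step 4: concentrability.** For any policy $\pi$,
$$\sum_{a:(s,a)\in\mathcal Z}\pi(a|s)T(s'|s,a)\le\kappa^{-1}\sum_a\beta(a|s)T(s'|s,a).$$
The factor $\kappa^{-1}$ can be replaced by $1$ at valves and absorbing states, where the action is irrelevant. It can also be replaced by $1$ at gates in world 1, where $\beta$ is deterministic. Call all other states *costly*.

A trajectory starts at the root or at a feeder. In world 2, it cannot pass a 2-valve entered from its parent. It therefore visits at most $m$ gates and $m$ corridor nodes. In world 1, it cannot pass a 1-valve entered from its parent, so it visits at most $m$ corridor nodes.

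Every trajectory thus contains at most $2m+1$ costly states. Comparing path probabilities gives $\tilde d^\pi\le\kappa^{-(2m+1)}\mu$ for every $\pi$, and this coefficient is moderate.

**Step 5: weights.** By (2), $\breve p=\mu+v^*(2\mu-(1-\gamma)p_0)$. This measure is at most $3\mu$, is uniform on blocks, and does not depend on the hidden subsets.

In world $j$, the policy $\pi_j$ never enters a $j$-valve, and all other blocks are entered uniformly. By (1) and induction down the tree, $\breve w$ is constant on blocks and independent of the hidden subsets.

On supported pairs at gates in world 1, we have $\beta=1$ and hence $\breve f=\breve w\pi_1$. We use this formula for all pairs at those gates. Everywhere else, $\beta$ does not depend on the hidden subsets. Hence one hypothesis per world is correct for all choices of the hidden subsets.

It remains to bound the weights. At the root and the feeders, $\breve w\le3$. For a node or sink $c'$ with parent $c$, comparing (1) with (2) gives
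$$\breve w(c')\le3+t(c,c')\,\breve w(c).$$
Here $t=0$ if $\pi_j$ never moves from $c$ to $c'$. Otherwise, $t\le\kappa^{-1}$ if $c$ is costly, and $t\le1$ if it is not. If $c'$ is a valve, this bound is further multiplied by $\theta\le1/2$. Indeed, the parent supplies only a fraction $\theta$ of $\mu(c')$, and $\pi_j$ sends nothing from the feeder.

Unroll this recursion, and consider the product of $t$ over $i$ consecutive moves of $\pi_j$.

- In world 2, the longest sequence of moves is 2-valve, gate, 1-valve, corridor node, sink. The product is at most $\kappa^{-4}$, and it vanishes for $i>4$.
- In world 1, a sequence of moves contains at most $m$ costly states. Before absorption, it enters a 2-valve at least once in every $m+1$ moves. The product is at most $\kappa^{-m}2^{1-\lfloor i/(m+1)\rfloor}$.

Summing over $i$ shows that $\breve w$ is moderate. So is $\breve f\le\breve w/\kappa$.

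**Step 6: indistinguishability.** In both worlds, a record from a gate has action $\mathsf a$ with probability $\alpha$. A record from a valve moves to the valve's sink with probability $\theta$. The blurred laws therefore differ only in the rewards of records starting at leaves.

By (10) and Lemma A.1, the averaged data laws are within total variation distance $1/2$ for large $M$. In one of the worlds, $\hat\pi$ therefore puts expected probability at least $1/4$ on the wrong root action. Keeping only the root term in (4), the expected suboptimality is at least
$$\frac{\gamma x_0}{8Z}\ge\frac{\gamma^2(1-\gamma)}{64K_1Z}\,\bar\lambda\,n^{-1/p}.$$
Take $K$ to be the largest of the moderate constants obtained in Steps 4–6. □

## B Proofs of Section 6

### B.1 Proof of Lemma 6.1

Since $\mathbb E[\mathrm{td}_{q^*}\mid s,a]=0$, we have $\mathbb E\ell_1(h^*,h')=0$. For the same pair, suppose that $\bar D(s)>0$ and $q'(s,a_s)=\lambda$. Then $q^*(s,a_s)\ne\lambda$, so $(s,a_s)$ is supported and $\beta(a_s|s)\ge\kappa$. This gives $\mathbb E\ell_2(h^*,h')\le0$.

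Now consider $(h,h^*)$, and put $Y=\mathbb E|D(s,a)|^p$. Wherever $q^*(s,a_s)\ne\lambda$, we again have $\beta(a_s|s)\ge\kappa$. The remaining states are those counted by $\ell_2$. Therefore
$$Y\ge\mathbb E[\bar D(s)^p\mathbf 1\{a=a_s\}]\ge\kappa\,\mathbb E_\mu\bar D^p-\mathbb E\ell_2.$$

Next, $\mathrm{td}_{q^*}-\mathrm{td}_q=D(s,a)-\gamma(v-v^*)(s')$. Young's inequality and $\gamma\mu'\le\mu$ give
$$p\,\mathbb E\ell_1\ge Y-\gamma^p\,\mathbb E|v-v^*|^p(s')\ge Y-\gamma^{p-1}\mathbb E_\mu|v-v^*|^p.$$
Together these prove (6).

Finally, an action greedy for $q$ has true action gap at most $2\bar D(s)$. The measure $\tilde d^\pi$ has mass at most one and is bounded by $C\mu$ everywhere. The last claim follows from (4) and Hölder's inequality. □

### B.2 Proof of Theorem 6.1

Put $\zeta=(\kappa-\gamma^{p-1})/(4(p+1))>0$. Use (5) with the tests $\ell_j'=\ell_j-\zeta\bar D(s)^p$ for $j=1,2$.

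We have $|\ell'_j|\le2\bar D^{p-1}\le2$. Since $p\ge2$, also $\mathbb E(\ell_j')^2\le4\mathbb E_\mu\bar D^p$. Apply Bernstein's inequality, a union bound and the AM–GM inequality. With probability at least $1-\delta$, all tests satisfy
$$|\mathbb E_n\ell'_j-\mathbb E\ell'_j|\le\zeta\,\mathbb E_\mu\bar D^p+c\Delta/\zeta,$$
where $c$ is an absolute constant.

By Lemma 6.1, the objective in (5) is then at most $c\Delta/\zeta$ at $h^*$, and hence also at $\hat h$. Let $X=\mathbb E_\mu\bar D^p$ for the pair $(\hat h,h^*)$. It follows that
$$\mathbb E\ell_j(\hat h,h^*)\le2\zeta X+2c\Delta/\zeta,\qquad j=1,2.$$
Since $|\hat v-v^*|\le\bar D$, inequality (6) gives
$$4(p+1)\zeta X\le(p+1)(2\zeta X+2c\Delta/\zeta).$$
Thus $X\le c\Delta/\zeta^2$. The last claim of Lemma 6.1 completes the proof. □

### B.3 Proof of Theorem 6.2

For $\lambda=1$, say that a record *violates* $h$ if $q(s,a)=1$ and $\min\{r,v(s')\}<1$. Let $P_h$ be the probability of a violation. By (3), $P_{h^*}=0$.

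**Lemma B.1.** *Let $\lambda=1$. For every $h$ and every integer $L\ge1$,*
$$\mathbb E_\mu[(1-v^*)\mathbf 1\{v=1\}]\le\gamma^L+LCP_h/\kappa.$$

*Proof.* Put $z=(1-v^*)\mathbf 1\{v=1\}$, and let $\pi$ be deterministic and greedy for $q$. Let $b(s)$ be the conditional probability of a violation given $(s,\pi(s))$ if this pair is supported, and zero otherwise. Then $\mathbb E_\mu b\le P_h/\kappa$.

If $v(s)<1$ or $(s,\pi(s))$ is unsupported, then $z(s)=0$. Otherwise,
$$z(s)\le\mathbb E[(1-\gamma)(1-r)+\gamma(1-v^*(s'))\mid s,\pi(s)]\le b(s)+\gamma\,\mathbb E[z(s')\mid s,\pi(s)].$$
For the second inequality, the integrand is at most $1$ on a violation and equals $\gamma z(s')$ otherwise. Iterating, $z(s)$ is at most the expected discounted sum of $b$ when $\pi$ is run from $s$ in $\mathcal M_1$.

Consider the policy that follows $\beta$ before time $t$ and $\pi$ from then on. Its discounted state-action visitation satisfies the flow equation. Its state visitation therefore equals $\tilde d^{\pi'}$ for the stationary policy $\pi'$ obtained by normalization, and so it is at most $C\mu$. Consequently,
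$$(1-\gamma)\gamma^t\,\mathbb E^\beta z(s_t)\le C\,\mathbb E_\mu b.$$
By (2), the left-hand sides sum over $t\ge0$ to $\mathbb E_\mu z$. Use this bound for $t<L$, and use $z\le1$ for $t\ge L$. □

**The learner.** We may assume $\Delta\le1$. In every hypothesis, set $f(s,a)=0$ wherever $q(s,a)<v(s)$. This preserves the correctness of $h^*$. Then proceed according to the case.

- If $\lambda=0$, keep all hypotheses and put $U_h=\emptyset$.
- If $\lambda=1$, discard every hypothesis violated by some record, and put $U_h=\{v=1\}$.
- Otherwise $\mathcal Z$ is given. Discard every hypothesis with $q\ne\lambda$ somewhere outside $\mathcal Z$, and put $U_h=\emptyset$.

Almost surely, $h^*$ is kept. For a pair of hypotheses, write
$$(v-v')_+=g_{h,h'}+z_{h,h'},\qquad z_{h,h'}=(v-v')_+\mathbf 1_{U_h}.$$
Apply (5) to the remaining hypotheses. Use $\ell_1,\ell_2$ with $p=1$, together with
$$\begin{aligned}
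\ell_3&=-f(s,a)\,\mathbf 1\{g_{h,h'}(s)>0\}\,\mathrm{td}_q,\\
\ell_4&=f'(s,a)\,\mathbf 1\{g_{h',h}(s)>0\}\,\mathrm{td}_q,\\
\ell_5&=(1-\gamma)g_{h,h'}(s)-f(s,a)\{g_{h,h'}(s)-\gamma g_{h,h'}(s')\},\\
\ell_6&=z_{h',h}(s).
\end{aligned}$$

**The correct hypothesis has small test means.** Consider $(h^*,h')$ for a remaining $h'$. The tests $\ell_1,\ell_3,\ell_4$ have mean zero, and $\mathbb E\ell_2\le0$.

For $\ell_5$, let $g=g_{h^*,h'}$. Suppose that some optimal action at $s$ is unsupported, so that $v^*(s)=\lambda$. If $\lambda=1$, then $s\in U_{h^*}$. In the other two cases, $v'(s)\ge\lambda$. In all cases $g(s)=0$.

Hence, wherever $g(s)>0$, the policy $\pi$ of $h^*$ takes only supported actions, and
$$\tilde d^\pi_{\breve p}(s)=\sum_{a:(s,a)\in\mathcal Z}\mu(s)\beta(a|s)\breve f(s,a).$$
Summing (1) against $g$ gives
$$\mathbb E[\breve f(s,a)\{g(s)-\gamma g(s')\}]=(1-\gamma)\sum_s\breve p(s)g(s)\ge(1-\gamma)\mathbb E_\mu g.$$
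Thus $\mathbb E\ell_5\le0$.

The test $\ell_6$ vanishes unless $\lambda=1$. In that case, a hypothesis with $P_{h'}>\Delta$ is kept with probability at most $e^{-n\Delta}=\delta/(2N)$. With probability at least $1-\delta/2$, every remaining $h'$ therefore has $P_{h'}\le\Delta$. Lemma B.1 with $L=\lceil\Delta^{-1/2}\rceil$, together with $\gamma^L\le H/L$, gives
$$\mathbb E\ell_6(h^*,h')\le(H+2C/\kappa)\sqrt\Delta.$$

All tests are bounded by $3B$ in absolute value. Apply Hoeffding's inequality and a union bound over all pairs in the list before discarding. By (5), with overall probability at least $1-\delta$,
$$\max_j\max\{\mathbb E\ell_j(\hat h,h^*),\ \mathbb E\ell_j(h^*,\hat h)\}\le\eta,\qquad \eta=c\,(B+H+C/\kappa)\sqrt\Delta,\tag{11}$$
where $c$ is an absolute constant.

**Small test means imply close values.** Take any pair $(h,h')$, and write $g=g_{h,h'}$ and $z=z_{h,h'}$. If $f(s,a)>0$ and $g(s)>0$, then $q(s,a)=v(s)$, so $D(s,a)\ge g(s)$. Therefore, for every record,
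$$\begin{aligned}
\ell_3(h,h')+\ell_4(h',h)&=f(s,a)\,\mathbf 1\{g(s)>0\}\,\{D(s,a)-\gamma(v-v')(s')\}\\
&\ge f(s,a)\{g(s)-\gamma g(s')\}-\gamma Bz(s').
\end{aligned}$$
Add $\ell_5(h,h')$ and take expectations. Since $\gamma\mu'\le\mu$ and $\mathbb E_\mu z=\mathbb E\ell_6(h',h)$,
$$(1-\gamma)\mathbb E_\mu g\le\mathbb E\ell_3(h,h')+\mathbb E\ell_4(h',h)+\mathbb E\ell_5(h,h')+B\,\mathbb E\ell_6(h',h).$$

Apply this to both orderings of $\hat h$ and $h^*$. By (11),
$$\mathbb E_\mu|\hat v-v^*|\le2\{(3+B)H+1\}\eta.$$
Inequality (6) with $p=1$ now gives $\mathbb E_\mu\bar D=O(BH\eta/\kappa)$. By Lemma 6.1, the suboptimality of $\hat\pi$ is $O(BCH^2\eta/\kappa)$, as required. □
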